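\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Exact Order of Stochastic Block-coordinate Proximal Newton Methods under Metric $q$-Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full proximal steps converge with order at least $q$ when the subdifferential of a composite objective is metrically $q$-subregular with $q>1$. We determine what becomes of this order when each iteration updates only a random sample of the $m$ blocks. For nonconvex problems and any sampling distribution, the almost sure order is at least $q^{1/\E T}$, where $T$ is the number of samples needed to cover all blocks, and this bound is attained. Under uniform sampling, exact Hessian blocks improve the worst case only from $\E T$ to $\E T-1$. When one block is drawn uniformly and the blocks interact along a graph, the order is $q^{1/(m\gamma)}$ for a last-passage percolation constant $\gamma$. We prove that $\gamma=(1+o(1))\log\rho$ as the spectral radius $\rho$ of the graph grows, uniformly over all graphs. For power penalties with rational exponent, this order is exact for almost every Hessian with the given sparsity pattern. Cyclic and greedy selection have order at least $q^{1/m}$, so independent sampling costs a logarithmic factor in the number of iterations.
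\end{abstract}

\noindent\textbf{Keywords:} stochastic block-coordinate method, proximal Newton method, metric $q$-subregularity, order of convergence, last-passage percolation

\section{Introduction}\label{sec:intro}

We study the local speed of stochastic block-coordinate methods for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x),
\end{equation}
in which $f$ is smooth and possibly nonconvex, and $g$ is convex and separable over $m$ blocks of variables.

The standard rates for such methods are sublinear or linear. They are known under convexity \cite{N12,RT14}, under metric subregularity \cite{LFP19}, and under the Kurdyka--\L ojasiewicz inequality \cite{LTP22,NC21}. In most of these results the sampling enters through the probability with which each block is selected. Superlinear rates have been obtained when a single step sees the whole effective problem. Nutini et al.\ \cite{NLS17} use greedy blocks that contain the support of the solution. Fuji et al.\ \cite{FPT22} use random subspaces that are large relative to the rank of the Hessian, and they show that the rate is only linear at a strongly convex minimizer.

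For full methods, another source of superlinear convergence is metric $q$-subregularity with $q>1$ \cite{MO15,LPWY24}. Zhu and Qian \cite{ZQ24} brought this condition to block methods. They proposed a stochastic block-coordinate proximal Newton method (SBCPNM) and considered two kinds of sampling. In the first, every block has a positive probability of being drawn. In the second, every sample carries a fixed fraction of the residual
\[
\cG(x):=x-\prox_g(x-\nabla f(x)),
\]
as happens with the top-$\tau$ Gauss--Southwell rule. For the second kind they state convergence of order $q$, assuming that $\cG$ is $q$-subregular \cite[Section~3.2]{ZQ24}. They give no local rate for the first kind.

We ask how the order depends on the sampling. The answer involves the time needed to collect all blocks and, for sparse problems, the spectral radius of the graph that couples them. We work under the following assumption.

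\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] $f:\R^n\to\R$ is differentiable and $\nabla f$ is $L$-Lipschitz continuous.
\item[(ii)] $x=(x_1,\dots,x_m)$ with $m\ge2$ and $x_i\in\R^{n_i}$, and $g(x)=\sum_{i=1}^m\psi_i(x_i)$ with each $\psi_i$ proper, closed and convex.
\end{itemize}
\end{assumption}

Let $\partial\varphi=\nabla f+\partial g$, and let $\cS=\{x:\cG(x)=0\}$ be the set of stationary points. Throughout, $q>1$. We say that $\partial\varphi$ is \emph{$q$-subregular} at $\bar x\in\cS$ if, for some $\kappa>0$,
\begin{equation}\label{eq:subreg}
\dist(x,\cS)\le\kappa\,\dist(0,\partial\varphi(x))^q\qquad\text{for all $x$ near $\bar x$}.
\end{equation}
This is the notion of \cite{MO15}. It is a strong condition, whose model case is a penalty $|t|^{1+1/q}$ with the solution at its singular point. It is weaker than $q$-subregularity of $\cG$, which holds only in a degenerate situation (Proposition~\ref{prop:degenerate}).

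\medskip
\noindent\textbf{Contribution.}
i) For independent samples from any distribution that reaches every block, SBCPNM converges almost surely with order at least $q^{1/\E T}$, where $T$ is the cover time of the sampling. Neither convexity nor isolated solutions are needed (Theorem~\ref{th:general}).
ii) This order is attained on a strongly convex problem. For uniform samples of a fixed size, exact Hessian blocks raise it only to $q^{1/(\E T-1)}$. Cyclic and top-$\tau$ selection have worst-case order $q^{1/\lceil m/\tau\rceil}$, and no rule that updates $\tau$ blocks has a better one. In particular, the order $q$ of \cite{ZQ24} does not extend to \eqref{eq:subreg} (Theorem~\ref{th:levels} and Corollary~\ref{cor:orders}).
iii) For uniform single-block sampling and a given coupling graph, the worst-case order is $q^{1/(m\gamma)}$, where $\gamma$ is asymptotic to the logarithm of the spectral radius (Theorem~\ref{th:spectral}). For block tridiagonal problems and accurate models we find $\gamma$ in closed form (Corollary~\ref{cor:path}).
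iv) The worst case is typical. For power penalties with rational $q$ and almost every Hessian with the given pattern, we identify the number of correct digits in every coordinate up to a factor $1+o(1)$ (Theorem~\ref{th:generic}).

To our knowledge these are the first exact orders for randomized block methods under \eqref{eq:subreg}. Some of the tools come from other fields. Counting completed covers is classical for asynchronous iterations \cite{B78,BT89}. The growth process of Section~\ref{sec:sparse} also describes synchronized processor networks, for which Rajsbaum and Sidi \cite{RS94} found a slowdown of order $\log\Delta$ on $\Delta$-regular graphs. Our upper bound on $\gamma$ is the first-moment bound for branching random walks \cite{B76}. We have not seen the spectral lower bound before.

\medskip
\noindent\textbf{Notation and facts.}
We write $[m]=\{1,\dots,m\}$, and $x_S$ for the subvector formed by the blocks in $S\subseteq[m]$. The letter $C$ denotes constants that do not depend on the iteration and may change from line to line. The \emph{order} of a sequence $x^k\to\bar x$ is its R-order
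\[
\liminf_{k\to\infty}\bigl(\log(1/\|x^k-\bar x\|)\bigr)^{1/k},
\]
and the order is \emph{exact} if this is a limit. An exact order $q^{1/a}$ means that it takes $a$ iterations on average to multiply the number of correct digits by $q$.

The mapping $\cG$ is $(2+L)$-Lipschitz continuous and satisfies $\|\cG(x)\|\le\dist(0,\partial\varphi(x))$. The next observation explains why \eqref{eq:subreg} is stated for $\partial\varphi$.

\begin{proposition}\label{prop:degenerate}
If $\bar x\in\cS$ and $\dist(x,\cS)\le\kappa\|\cG(x)\|^q$ for all $x$ near $\bar x$, then every point near $\bar x$ is stationary.
\end{proposition}
\begin{proof}
The number $r=\dist(x,\cS)$ satisfies $r\le\kappa(2+L)^qr^q$. Since $q>1$, this forces $r=0$ when $r$ is small.
\end{proof}

\noindent\textbf{Organization.}
Section~\ref{sec:method} recalls the method and proves the general guarantee. Section~\ref{sec:isolated} gives matching bounds at isolated solutions. Section~\ref{sec:sparse} treats sparse coupling and generic problems, and Section~\ref{sec:conclusions} concludes. One algebraic lemma is proved in the appendix.

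\section{The Stochastic Block-coordinate Proximal Newton Method}\label{sec:method}

\subsection{The method}

Algorithm~\ref{alg:main} is the unit-step method of \cite{ZQ24}. Our matrix $M_k$ is the regularized Hessian approximation $(Q_k)_{S_k}+\eta_kI$ of that paper. We identify the step $d_k$ with its subvector on $S_k$.

\begin{algorithm}[h]
\caption{SBCPNM with unit steps.}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in\operatorname{dom}g$ and $0<\mu\le\bar M$.
\For{$k=0,1,\dots$}
\State select a nonempty set $S_k\subseteq[m]$ and a symmetric $M_k$ with $\mu I\preceq M_k\preceq\bar MI$;
\State find $d_k$, supported on $S_k$, at which the function
\[
d\mapsto\langle\nabla f(x^k)_{S_k},d\rangle+\tfrac12\langle M_kd,d\rangle+\textstyle\sum_{i\in S_k}\psi_i(x^k_i+d_i)
\]
\Statex \hspace{\algorithmicindent}has a subgradient $\varsigma_k$ with $\|\varsigma_k\|\le\frac\mu2\|d_k\|$;
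\State set $x^{k+1}=x^k+d_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $v^k=\varsigma_k-\nabla f(x^k)_{S_k}-M_kd_k$, so that $v^k_i\in\partial\psi_i(x_i^{k+1})$ for $i\in S_k$. We call the model \emph{accurate} if
\begin{equation}\label{eq:accurate}
\|v^k+\nabla f(x^{k+1})_{S_k}\|\le C\|d_k\|^q\qquad\text{whenever }\|d_k\|\le1 .
\end{equation}
Exact Newton steps on a quadratic $f$ are accurate for every $q$. If $q\le2$ and $\nabla^2f$ is Lipschitz continuous, it suffices that $\|M_k-\nabla^2f(x^k)_{S_k}\|=O(\|d_k\|)$ and $\|\varsigma_k\|=O(\|d_k\|^2)$. We speak of a \emph{general} model when \eqref{eq:accurate} is not assumed.

The sampling is \emph{independent} if each $S_k$ is drawn independently of the past from a fixed distribution with $p_{\min}:=\min_i\Prob(i\in S_k)>0$. For any sequence of samples, let $t_0=0$ and let $t_{j+1}$ be the least $t>t_j$ with $S_{t_j}\cup\dots\cup S_{t-1}=[m]$. Under independent sampling the lengths $T_j=t_{j+1}-t_j$ are independent copies of the \emph{cover time} $T$, and
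\begin{equation}\label{eq:tail}
\Prob(T>t)\le m(1-p_{\min})^t .
\end{equation}

\subsection{Properties of Algorithm~\ref{alg:main}}

\begin{lemma}\label{lem:basic}
Suppose that $\cS\ne\emptyset$. There is $c_1$, depending only on $L$, $\mu$ and $\bar M$, such that for all $k$:
\begin{itemize}
\item[(i)] $\|v^k+\nabla f(x^{k+1})_{S_k}\|\le c_1\|d_k\|$;
\item[(ii)] $\|\cG(x^k)_{S_k}\|\le c_1\|d_k\|$;
\item[(iii)] $\|d_k\|\le c_1\dist(x^k,\cS)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $S=S_k$. We have $\|v^k+\nabla f(x^k)_S\|\le(\mu/2+\bar M)\|d_k\|$, which gives (i). For $i\in S$ we have $x_i^{k+1}=\prox_{\psi_i}(x_i^{k+1}+v_i^k)$. Since proximal mappings are nonexpansive, $\|\cG(x^k)_S\|\le\|d_k\|+\|d_k+v^k+\nabla f(x^k)_S\|$, which gives (ii).

For (iii), let $x^*\in\cS$ be nearest to $x^k$, and put $r=\|x^k-x^*\|$ and $u=(x^{k+1}-x^*)_S$. Monotonicity of the $\partial\psi_i$ yields $\langle v^k+\nabla f(x^*)_S,u\rangle\ge0$. Substituting $d_k=u-(x^k-x^*)_S$, we obtain
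\[
\mu\|u\|^2\le\langle M_ku,u\rangle\le\|u\|\bigl(\tfrac\mu2(\|u\|+r)+Lr+\bar Mr\bigr).
\]
Hence $\|u\|\le Cr$, and (iii) follows from $\|d_k\|\le\|u\|+r$.
\end{proof}

\subsection{Local convergence for nonconvex problems}

The next theorem assumes the descent property
\begin{equation}\label{eq:descent}
\varphi(x^{k+1})\le\varphi(x^k)-\tfrac\mu2\|d_k\|^2 .
\end{equation}
It holds under the parameter choice $M_k\succeq(L_{S_k}+\mu)I$ of \cite[Section~3.1]{ZQ24}, where $L_{S_k}$ is the block Lipschitz constant of $\nabla f$.

\begin{theorem}\label{th:general}
Suppose that the level set $\{x:\varphi(x)\le\varphi(x^0)\}$ is bounded, that $\partial\varphi$ is $q$-subregular at each stationary point in it, and that \eqref{eq:descent} holds. Under independent sampling, $x^k$ converges almost surely to a stationary point with order at least $q^{1/\E T}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(ii) and \eqref{eq:descent},
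\[
p_{\min}\sum_k\E\|\cG(x^k)\|^2\le c_1^2\sum_k\E\|d_k\|^2<\infty .
\]
Thus almost surely all cluster points are stationary and $r_k:=\dist(x^k,\cS)\to0$. By compactness, \eqref{eq:subreg} holds at $x=x^k$ for all large $k$ with one constant $\kappa$.

Lemma~\ref{lem:basic}(iii) gives $r_{k+1}\le(1+c_1)r_k$, and therefore
\[
D_j:=\sum_{t_j\le k<t_{j+1}}\|d_k\|\le(1+c_1)^{T_j}r_{t_j}.
\]
For each block $i$, let $k_i\in[t_j,t_{j+1})$ be the last iteration in this interval that samples it. Then $v_i^{k_i}\in\partial\psi_i(x_i^{t_{j+1}})$, and Lemma~\ref{lem:basic}(i) gives $\|v_i^{k_i}+\nabla f(x^{t_{j+1}})_i\|\le(c_1+L)D_j$. Since $g$ is separable, $\dist(0,\partial\varphi(x^{t_{j+1}}))\le CD_j$. So there is $c_2>0$ such that, for all large $j$,
\[
r_{t_{j+1}}\le\bigl(e^{c_2T_j}r_{t_j}\bigr)^q .
\]
Iterating this inequality, we find for all $l\ge0$ that
\[
\log\frac1{r_{t_{j+l}}}\ge q^l\Bigl(\log\frac1{r_{t_j}}-c_2Y_j\Bigr),\qquad Y_j:=\sum_{a\ge0}q^{-a}T_{j+a}.
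\]
The $Y_j$ have a common finite mean, so $\liminf_jY_j<\infty$ almost surely by Fatou's lemma. Since $r_{t_j}\to0$, the bracket exceeds $1$ for some large $j$. Hence $r_{t_j}\le\exp(-cq^j)$ for all large $j$, with a random $c>0$.

By the law of large numbers, $t_j/j\to\E T$, and in particular $T_j=O(j)$. Therefore $\sum_{l\ge j}D_l\le\exp(-cq^j/2)$ for large $j$. So $x^k$ converges to some $\bar x\in\cS$, and $\|x^k-\bar x\|\le\exp(-cq^j/2)$ for $k\ge t_j$. The order follows from $t_j/j\to\E T$.
\end{proof}

\section{The Exact Order at an Isolated Solution}\label{sec:isolated}

From now on we make the following assumption.

\begin{assumption}\label{as:isolated}
\begin{itemize}
\item[(i)] $\bar x$ is an isolated point of $\cS$, and $\partial\varphi$ is $q$-subregular at $\bar x$.
\item[(ii)] $\Gamma$ is a connected simple graph on $[m]$ such that $\nabla f(x)_i$ depends only on $x_i$ and on the blocks $x_j$ with $j$ adjacent to $i$, written $j\sim i$.
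\item[(iii)] Either $\Gamma$ is complete, or every $S_k$ consists of one block.
\end{itemize}
\end{assumption}

The complete graph satisfies (ii) and (iii) for every problem and every sampling. Let $A$ be the adjacency matrix of $\Gamma$, and let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$.

\subsection{Levels of accuracy}

\begin{lemma}\label{lem:step}
Let $\nu=1$ for a general model and $\nu=q$ for an accurate one. There are $\Lambda\ge1$ and $\delta_0\in(0,1)$ with the following property. Put $e_i^k=\Lambda\|x_i^k-\bar x_i\|$ and $\bar e_k=\max_ie_i^k$. If $\bar e_k\le\delta_0$, then
\begin{equation}\label{eq:step}
e_i^{k+1}\le\max\Bigl\{\max_{j\in\partial S_k}e_j^k,\ \max_{j\in S_k}(e_j^k)^\nu\Bigr\}^q\qquad(i\in S_k),
\end{equation}
and hence $\bar e_{k+1}\le\bar e_k$. Moreover, $\|\cG(x)-(x-\bar x)\|\le C\|x-\bar x\|^q$ for $x$ near $\bar x$.
\end{lemma}
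\begin{proof}
Write $S=S_k$. Let $z$ agree with $x^{k+1}$ on $S$ and with $\bar x$ elsewhere, and put $t=\|z-\bar x\|$. By Lemma~\ref{lem:basic}(iii), $t\le(1+c_1)\|x^k-\bar x\|$. The vector that equals $v^k$ on $S$ and $-\nabla f(\bar x)$ elsewhere belongs to $\partial g(z)$. For $x^k$ near $\bar x$, condition \eqref{eq:subreg} therefore gives
\[
(t/\kappa)^{1/q}\le Lt+L\|(x^k-\bar x)_{\partial S}\|+C\bigl(t+\|(x^k-\bar x)_S\|\bigr)^\nu .
\]
Since $q>1$, the terms in $t$ on the right are absorbed by the left side when $t$ is small. This proves \eqref{eq:step} for the unscaled errors with an extra factor $C_0\ge1$. The choice $\Lambda^{q-1}=C_0$ removes that factor.

For the last claim, let $y=x-\cG(x)$. Then $\dist(0,\partial\varphi(y))\le(1+L)\|\cG(x)\|\le C\|x-\bar x\|$. Now apply \eqref{eq:subreg} at $y$.
\end{proof}

Inequality \eqref{eq:step} suggests giving each block an integer level. Put $N(S)=S\cup\partial S$ for a general model. For an accurate model put $N(S)=\partial S$, and assume that $S_k\ne[m]$. We abbreviate $N(\{i\})$ to $N(i)$. The \emph{levels} are defined by $h^0=0$ and
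\begin{equation}\label{eq:levels}
h_i^{k+1}=\begin{cases}1+\min_{j\in N(S_k)}h_j^k,&i\in S_k,\\ h_i^k,&i\notin S_k,\end{cases}
\qquad\qquad \ell_k=\min_ih_i^k .
\end{equation}
They depend only on the samples and the graph. The update preserves the componentwise order and commutes with adding a constant to all levels.

\begin{lemma}\label{lem:levels}
\begin{itemize}
\item[(i)] Each $h_i^k$ is nondecreasing in $k$, and $|h_i^k-h_j^k|\le1$ for $i\sim j$.
\item[(ii)] Let $\Gamma$ be complete. For a general model, $\ell_k=\max\{j:t_j\le k\}$. For an accurate model, $\ell_k$ first increases at $t_1$. It then increases by one whenever the samples drawn since its last increase, together with the sample that caused that increase, cover $[m]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We use induction on $k$. By Assumption~\ref{as:isolated}(iii), every $j\in N(S_k)$ is equal or adjacent to every $i\in S_k$. So the new common level on $S_k$ is at least $h_i^k$. For $j\in\partial S_k$, it lies between $h_i^k\ge h_j^k-1$ and $h_j^k+1$.

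(ii) By (i), all levels equal $\ell_k$ or $\ell_k+1$. In the general model, a sample sets its members to $\ell_k+1$. The same happens in the accurate model unless $S_k$ contains all blocks of level $\ell_k$. In that case its members move to $\ell_k+2$ and the other blocks stay at $\ell_k+1$.
\end{proof}

\subsection{Matching bounds for every sequence of samples}

The lower bounds use scalar blocks and the strongly convex function
\begin{equation}\label{eq:example}
\varphi(x)=\frac12x^\top(mI-A)x+\frac q{q+1}\sum_{i=1}^m|x_i|^{1+1/q}.
\end{equation}
Here $\langle\nabla\varphi(x),x\rangle\ge\|x\|^{1+1/q}$, so \eqref{eq:subreg} holds with $\bar x=0$ and $\kappa=1$. On this problem we solve the subproblems exactly. As the general model we take $M_k=\eta I$ with a fixed $\eta\ge2m$. As the accurate model we take $M_k=\nabla^2f(x^k)_{S_k}$. We start from any sufficiently small $x^0$ with positive entries.

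\begin{theorem}\label{th:levels}
Let the samples be arbitrary, and possibly chosen adaptively.
\begin{itemize}
\item[(i)] If $\bar e_{k_0}\le\delta_0$ for some $k_0$, then there is $\delta\in(0,1)$ such that $e_i^k\le\delta^{q^{h_i^k}}$ for all $i$ and all $k\ge k_0$. If $k_0=0$, one may take $\delta=\bar e_0$.
\item[(ii)] On problem \eqref{eq:example} there is also $\delta'\in(0,1)$ such that $x_i^k\ge(\delta')^{q^{h_i^k}}$ for all $i$ and $k$. Hence
\[
\log_q\log(1/\|x^k\|)=\ell_k+O(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose $\delta$ so that the bound holds at $k_0$, and use induction. For a general model, the inductive step is \eqref{eq:step}. For an accurate model, \eqref{eq:step} gives the bound with level
\[
1+\min\Bigl\{\min_{j\in\partial S_k}h_j^k,\ 1+\min_{j\in S_k}h_j^k\Bigr\}.
\]
By Lemma~\ref{lem:levels}(i), the first entry attains this minimum.

(ii) Suppose that $x^k>0$. In both models, the subproblem, written in terms of the new point $x_{S_k}^{k+1}$, has nonpositive linear coefficients and nonpositive off-diagonal quadratic coefficients. Taking absolute values does not increase its objective, so its unique solution is nonnegative. For $i\in S_k$, the optimality conditions in the two models are
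\[
(x_i^{k+1})^{1/q}+\eta x_i^{k+1}=(\eta-m)x_i^k+\sum_{j\sim i}x_j^k
\qquad\text{and}\qquad
(x_i^{k+1})^{1/q}+mx_i^{k+1}=\sum_{j\sim i}x_j^{k+1}.
\]
Each right side is at least $\max_{j\in N(S_k)}x_j^k$. The iterates stay small by Lemma~\ref{lem:step}, so each left side is at most $2(x_i^{k+1})^{1/q}$. With $\lambda^{q-1}=2^{-q}$ we obtain
\[
\lambda x_i^{k+1}\ge\Bigl(\max_{j\in N(S_k)}\lambda x_j^k\Bigr)^q .
\]
Induction gives $x_i^k\ge\lambda x_i^k\ge(\delta')^{q^{h_i^k}}$ with $\delta'=\lambda\min_ix_i^0$.
\end{proof}

\subsection{The order under different samplings}

In this subsection $\Gamma$ is complete. The \emph{top-$\tau$} rule selects $\tau$ blocks with the largest values of $\|\cG(x^k)_i\|$. A \emph{cyclic} rule runs through a partition of $[m]$ into $\lceil m/\tau\rceil$ sets; the partition and its ordering may change from cycle to cycle.

\begin{corollary}\label{cor:orders}
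The following statements hold on the event $x^k\to\bar x$.
\begin{itemize}
\item[(i)] Under independent sampling, the order is almost surely at least $q^{1/\E T}$. If the model is accurate and $S_k$ is uniform among the sets of a fixed size $\tau<m$, it is almost surely at least $q^{1/(\E T-1)}$. On problem \eqref{eq:example}, these are the exact orders of the two models.
\item[(ii)] Cyclic and top-$\tau$ selection have order at least $q^{1/\lceil m/\tau\rceil}$. Every rule with $\|\cG(x^k)_{S_k}\|^2\ge c\|\cG(x^k)\|^2$ for a fixed $c>0$ has order at least $q^{1/m}$.
\item[(iii)] On problem \eqref{eq:example}, every rule with $|S_k|\le\tau<m$ has order at most $q^{1/\lceil m/\tau\rceil}$ in the general model, and at most $q^{1/(\lceil m/\tau\rceil-1)}$ in the accurate model.
\end{itemize}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:levels}(ii), the times between increases of $\ell_k$ in (i) are independent copies of $T$ for a general model. For an accurate model they are, by symmetry, independent copies of $T-1$. Thus (i) follows from Theorem~\ref{th:levels} and the law of large numbers. A cover needs at least $\lceil m/\tau\rceil$ samples of size at most $\tau$, which proves (iii). Each cycle is a cover, which proves the cyclic case of (ii).

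For the other two rules, fix $k$ with $\bar e_k\le\delta_0$, and call a block \emph{fresh} once it has been sampled at an iteration $k'\ge k$. By Lemma~\ref{lem:step}, fresh blocks have error $O(\bar e_k^{\,q})$ from then on. By the same lemma, the error and the residual of any block differ by $O(\bar e_k^{\,q})$.

Consider $\lceil m/\tau\rceil$ consecutive top-$\tau$ steps. Either they make all blocks fresh, or one of them selects a block that is already fresh. At such a step every unselected block has residual $O(\bar e_k^{\,q})$, and the selected blocks become fresh. In both cases $\bar e_{k+\lceil m/\tau\rceil}\le C\bar e_k^{\,q}$.

For the last rule, either $m$ steps make all blocks fresh, or one of them selects only fresh blocks. In the latter case the whole residual is $O(\bar e_k^{\,q})$. So $\bar e_{k+m}\le C\bar e_k^{\,q}$. Since $\bar e_k$ decreases to zero, the stated orders follow.
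\end{proof}

\begin{remark}
For one uniformly drawn block, $\E T=m(1+\frac12+\dots+\frac1m)$, whereas a cycle takes $m$ iterations. If block $i$ is drawn with probability $p_i$, then $\E T=\E\max_iW_i/p_i$ for independent standard exponential variables $W_i$. This is convex and symmetric in $(p_i)$. So importance sampling cannot improve the worst-case order, whatever the block Lipschitz constants are.
\end{remark}

The superlinear behavior cannot be detected by an analysis in expectation.

\begin{corollary}\label{cor:mean}
Under independent sampling, suppose that $\bar e_0\le\delta_0$ and $x_i^0\ne\bar x_i$ for all $i$. Then, for every $r>0$,
\[
\lim_{k\to\infty}\bigl(\E\|x^k-\bar x\|^r\bigr)^{1/k}=1-p_{\min}.
\]
\end{corollary}
\begin{proof}
The least likely block is untouched after $k$ iterations with probability $(1-p_{\min})^k$, which gives the lower bound. For $\lambda\in(1-p_{\min},1)$, inequality \eqref{eq:tail} gives $\E\lambda^{-T}<\infty$. Theorem~\ref{th:levels}(i) for the general model and Markov's inequality yield
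\[
\E\,\bar e_k^{\,r}\le\delta_0^{rq^j}+\Prob(t_j>k)\le\delta_0^{rq^j}+\lambda^k(\E\lambda^{-T})^j .
\]
Take $j=\lceil\sqrt k\rceil$, and then let $\lambda$ decrease to $1-p_{\min}$.
\end{proof}

\section{The Order When the Coupling is Sparse}\label{sec:sparse}

In this section $\Gamma$ is any connected graph, and each $S_k$ is a single block drawn uniformly and independently. A block can now gain a level as soon as its neighbors have caught up with it.

Lowering all levels to $\ell_k$ at iteration $k$ can only lower the later levels. Hence $\ell_k$ is superadditive. It is at most $k$ and at least the number of completed covers. By Kingman's subadditive ergodic theorem \cite{K68}, there is a constant $\gamma\in(0,\infty)$ such that
\begin{equation}\label{eq:gamma}
\frac{\ell_k}k\to\frac1{m\gamma}\qquad\text{almost surely}.
\end{equation}
It depends only on $\Gamma$ and on whether the model is general or accurate. By Theorem~\ref{th:levels}, the order of convergence to $\bar x$ is almost surely at least $q^{1/(m\gamma)}$, and it is exactly $q^{1/(m\gamma)}$ on problem \eqref{eq:example}. Thus $\gamma$ is the number of epochs of $m$ iterations needed to multiply the number of correct digits by $q$. A cyclic rule needs at most one.

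\subsection{A spectral estimate of the order}

Let $\hat A=A+I$ for a general model and $\hat A=A$ for an accurate one, so that $\hat A_{ij}=1$ exactly when $j\in N(i)$. Let $\rho$ be the spectral radius of $\hat A$. We extend the harmonic numbers to $x>0$ by
\[
H(x)=\sum_{a\ge1}\frac1{a(1+a/x)}=\int_0^\infty\frac{1-e^{-xt}}{e^t-1}\,dt ,
\]
and we let $\chi(x)\ge1$ solve $\chi-1-\log\chi=\log x$ for $x\ge1$. As $x\to\infty$, $H(x)=\log x+O(1)$ and $\chi(x)=\log x+\log\log x+O(1)$.

\begin{theorem}\label{th:spectral}
For a general model on any connected graph, and for an accurate model on a connected bipartite graph,
\[
H(\rho)\le\gamma\le\chi(\rho).
\]
For an accurate model on any connected graph, $H(\rho/2)\le\gamma\le\chi(\rho)$. In all cases $\gamma=(1+o(1))\log\rho$ as $\rho\to\infty$, uniformly in the graph.
\end{theorem}
\begin{proof}
Generate the samples by independent Poisson clocks of rate one, one for each block. Let $\sigma_l(i)$ be the first time at which block $i$ has level at least $l$, and let $\sigma_l=\max_i\sigma_l(i)$. By \eqref{eq:gamma}, $\sigma_l/l\to\gamma$ almost surely. The convergence also holds in mean, since $\sigma_l$ is bounded by a sum of $l$ independent cover times. By Lemma~\ref{lem:levels}(i), $\sigma_l(i)$ is the first ring of clock $i$ after time $\max_{j\in N(i)}\sigma_{l-1}(j)$.

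\emph{Upper bound.} Unfolding this recursion shows that $\sigma_l$ is the maximum, over all walks $(i_1,\dots,i_l)$ with $i_a\in N(i_{a+1})$, of the time needed for these clocks to ring in succession. For a fixed walk, this time is a sum of $l$ independent standard exponential variables. There are at most $m\rho^{l-1}$ walks. For $c>\chi(\rho)$, Chernoff's bound gives
\[
\Prob(\sigma_l>cl)\le m\rho^{l-1}e^{-l(c-1-\log c)}\to0 .
\]
Hence $\gamma\le\chi(\rho)$.

\emph{Lower bound for a general model.} A block that has no lower neighbor rises by one level at rate one, and it keeps this property until it rises. Other blocks do not move. By the memoryless property, the process has the same law as the last-passage model
\begin{equation}\label{eq:lpp}
\sigma_l(i)=W_{l,i}+\max_{j\in N(i)}\sigma_{l-1}(j),\qquad\sigma_0(i)=0,
\end{equation}
with independent standard exponential weights $W_{l,i}$. We construct a walk that collects large weights.

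Let $\xi>0$ be the unit Perron vector of $\hat A$. The maximal-entropy chain of Parry \cite{P64} has transition probabilities $P_{ij}=\hat A_{ij}\xi_j/(\rho\xi_i)$ and stationary law $\pi_i=\xi_i^2$. By stationarity,
\begin{equation}\label{eq:entropy}
\sum_i\sum_{j\in N(i)}\pi_iP_{ij}\log(1/P_{ij})=\log\rho .
\end{equation}
Define $Z_{a,j}$ by $e^{-Z_{a,j}}+e^{-W_{a,j}}=1$. These are again independent standard exponential variables. Draw $i_l$ from $\pi$, independently of the weights. For $a=l-1,\dots,1$, let $i_a$ minimize $Z_{a,j}/P_{i_{a+1}j}$ over $j\in N(i_{a+1})$.

The vertex $i_{a+1}$ is independent of the weights of level $a$. Given $i_{a+1}=i$, the minimizer equals $j$ with probability $P_{ij}$, and the minimum is a standard exponential variable $Z$ independent of the minimizer. So the walk is a stationary $P$-chain, and
\[
\E[W_{a,i_a}\mid i_{a+1}=i,\ i_a=j]=\E\bigl[-\log(1-e^{-P_{ij}Z})\bigr]=\sum_{b\ge1}\frac1{b(1+bP_{ij})}=H(1/P_{ij}).
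\]
Since $\sigma_l\ge\sum_{a<l}W_{a,i_a}$, we obtain
\begin{equation}\label{eq:walk}
\gamma\ge\sum_i\sum_{j\in N(i)}\pi_iP_{ij}H(1/P_{ij}).
\end{equation}
The function $t\mapsto H(e^t)$ is convex, because
\[
xH'(x)=\int_0^\infty e^{-u}\frac{u/x}{e^{u/x}-1}\,du
\]
increases with $x$. Jensen's inequality and \eqref{eq:entropy} now give $\gamma\ge H(\rho)$.

\emph{Lower bound for an accurate model.} First let $\Gamma$ be bipartite. Start from level $0$ on one side and level $-1$ on the other. This changes all later levels by at most one, so it does not affect $\gamma$. Adjacent levels now always differ by exactly one, and each local minimum rises by two at rate one. Thus \eqref{eq:lpp} holds for the pairs $(l,i)$ in which $l$ has the parity of the initial level of $i$. Each side has $\pi$-mass $1/2$. Start the walk from $\pi$ conditioned on the appropriate side. Averaging over two consecutive steps gives \eqref{eq:walk} again.

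For an arbitrary graph, split the vertices into two sides uniformly at random, and let $A'$ be the adjacency matrix of the crossing edges. Then $\E\,\xi^\top A'\xi=\rho/2$. So $\Gamma$ has a connected bipartite subgraph of spectral radius at least $\rho/2$. With the same clocks, the levels computed in that subgraph are at least those computed in $\Gamma$. Hence $\gamma\ge H(\rho/2)$.
\end{proof}

\begin{remark}
Both bounds are sharp. On the complete graph, Corollary~\ref{cor:orders} gives $\gamma=H(m)$ for a general model and $\gamma=H(m-1)$ for an accurate one, so $\gamma=H(\rho)$ in both cases. For the upper bound, take a general model on a $\Delta$-regular graph of girth greater than $2l$, with $\Delta\ge3$. The nonbacktracking walks of length $l$ from a vertex contain a $(\Delta-1)$-ary tree with independent weights in \eqref{eq:lpp}. The heaviest branch of this tree has weight $(\chi(\Delta-1)+o(1))l$ \cite{B76}. Concatenating such branches shows that $\liminf\gamma\ge\chi(\rho-2)$ as the girth grows. Finally, $\chi(\rho)-\chi(\rho-2)\to0$ as $\rho\to\infty$.
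\end{remark}

When the Hessian is block tridiagonal, the constant can be computed from the standard correspondence between corner growth and the exclusion process \cite{R81}.

\begin{corollary}\label{cor:path}
If $\Gamma$ is a path and the model is accurate, then $\gamma=(2m-1)/(m+1)$. The worst-case order is therefore
\[
q^{\frac{m+1}{m(2m-1)}}.
\]
\end{corollary}
\begin{proof}
Use the alternating initial levels of the preceding proof. Place a particle at site $i\in[m-1]$ when $h_{i+1}-h_i=-1$. A rise of block $1$ inserts a particle at site $1$. A rise of an interior block $i$ moves a particle from site $i-1$ to the empty site $i$. A rise of block $m$ removes the particle at site $m-1$. This is the open totally asymmetric exclusion process with all rates equal to one. On $l$ sites its stationary current is $J=(l+2)/(4l+2)$ \cite{DDM92}. Here $l=m-1$, and each rise gains two levels. Hence $\gamma=1/(2J)=(2m-1)/(m+1)$.
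\end{proof}

\subsection{The exact order for almost every Hessian}

In problem \eqref{eq:example}, the contributions of the neighbors to an update all have the same sign. For other Hessians they may nearly cancel, and one very deep cancellation would let the iterates skip many levels. We show that this does not affect the asymptotics for almost any Hessian.

Let $s(t)=\sgn(t)|t|^q$, and let $E$ be the edge set of $\Gamma$. For $b\in\R^E$, put $B_{ij}=b_{\{i,j\}}$ for $i\sim j$ and $B_{ii}=1$. For each vertex $o$, fix a \emph{sweep} around $o$, that is, a list of the other vertices in order of nondecreasing graph distance $d_\Gamma(o,\cdot)$.

Consider a root $o$ and a sequence of vertices $i_1,i_2,\dots$ that begins with this sweep. Start from the levels $h_i=d_\Gamma(o,i)$ and the coefficient $z_o=1$. At step $t$, let $J_t$ be the set of vertices of lowest level in $N(i_t)$, and set
\begin{equation}\label{eq:formal}
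y_t=\sum_{j\in J_t}B_{i_tj}z_j,\qquad z_{i_t}\leftarrow s(y_t).
\end{equation}
Then update the level of $i_t$ by \eqref{eq:levels}. The initial sweep leaves the levels unchanged and uses only coefficients that are already defined.

\begin{lemma}\label{lem:cancel}
Let $q>1$ be rational. For Lebesgue almost every $b\in\R^E$ there is $C_b>1$ such that, for every root, every such sequence and every $r\ge1$, both $|y_r|$ and $|s(y_r)|$ lie in $[\exp(-C_b^r),\exp(C_b^r)]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cancel}.
\end{proof}

\begin{theorem}\label{th:generic}
Let the blocks be scalar, let $q>1$ be rational, and let $\psi_i(t)=\frac q{q+1}|t|^{1+1/q}$. Fix $\Gamma$ and $\eta\ge0$. There is a null set $\mathcal N\subset\R^E$ with the following property.

Let $f$ satisfy Assumptions~\ref{as:basic}(i) and~\ref{as:isolated}(ii) and have a Lipschitz continuous Hessian near $0$. Suppose that $\nabla f(0)=0$, that $\nabla^2_{ii}f(0)+\eta>0$ for all $i$, and that $(\nabla^2_{ij}f(0))_{\{i,j\}\in E}\notin\mathcal N$. If $\eta=0$, suppose also that $q<2$ or that $f$ is quadratic. Run Algorithm~\ref{alg:main} from any $x^0$ near $0$, with exact subproblem solutions and $M_k=\nabla^2f(x^k)_{S_k}+\eta$. Use the levels of the general model if $\eta>0$, and those of the accurate model if $\eta=0$.

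Then almost surely either $x^k=0$ for some $k$, or there is $\omega\in(0,\infty)$ such that
\begin{equation}\label{eq:digits}
\log(1/|x_i^k|)=(\omega+o(1))\,q^{h_i^k}\qquad\text{for every }i\in[m].
\end{equation}
In the second case the order is exactly $q^{1/(m\gamma)}$.
\end{theorem}
\begin{proof}
Since $\|\nabla g(x)\|\ge\|x\|^{1/q}$ and $\|\nabla f(x)\|\le L\|x\|$, Assumption~\ref{as:isolated} holds with $\bar x=0$. If $\eta=0$, the model is accurate. Replacing $\varphi(x)$ by $\lambda^{-1-1/q}\varphi(\lambda x)$ preserves $g$ and multiplies $\eta$ and $\nabla^2f(0)$ by $\lambda^{1-1/q}$. So we may assume that $\eta\in\{0,1\}$. Put $b_{\{i,j\}}=-\nabla^2_{ij}f(0)$, and choose $\mathcal N$ so that Lemma~\ref{lem:cancel} applies to $b$.

Assume that no iterate is zero. By Theorem~\ref{th:levels}(i) and \eqref{eq:gamma}, there is $c>0$ such that almost surely
\begin{equation}\label{eq:fast}
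\log(1/\|x^k\|_\infty)\ge e^{ck}\qquad\text{for all large }k.
\end{equation}

\emph{Step 1: one update.} By the optimality condition and Taylor's formula, an update of coordinate $i$ at the point $x$ satisfies $s^{-1}(x_i^+)+M_kx_i^+=Y$, where
\begin{equation}\label{eq:expand}
Y=\sum_{j\in N(i)}B_{ij}x_j+O\Bigl(x_i^2+\sum_{j\sim i}x_j^2\Bigr).
\end{equation}
The remainder vanishes if $f$ is quadratic. Since $M_k$ is positive and bounded, $x_i^+=s(Y)(1+O(|Y|^{q-1}))$.

\emph{Step 2: resets.} Divide the iterations into consecutive intervals of length $(2m+1)(m-1)$. For an interval that starts at $k$, let $o$ be the least index with $|x_o^k|=\|x^k\|_\infty$, and put $\varepsilon=|x_o^k|$. Call the interval a \emph{reset} if its samples form $2m+1$ sweeps around $o$. Given the past, this has a fixed positive probability. By the Borel--Cantelli lemma, almost surely a reset that starts at $k$ is followed by another one that ends within $R=O(\log k)$ iterations.

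During a reset, block $o$ does not move. By induction on $t$, after $t$ sweeps the level of $i$ is at least $\min\{h_o^k+d_\Gamma(o,i),\ \ell_k+t\}$. By Lemma~\ref{lem:levels}(i), it is at most $h_o^k+d_\Gamma(o,i)$, and $\ell_k\ge h_o^k-m$. So after $2m$ sweeps it equals $h_o^k+d_\Gamma(o,i)$. From then on, the levels equal $h_o^k$ plus the levels $h_i$ of recursion \eqref{eq:formal}, run on the last sweep of the reset and the samples that follow it.

The same computation applies to levels restarted from zero at iteration $k$. By Theorem~\ref{th:levels}(i), it shows that $|x_i|\le C\varepsilon^{q^{h_i}}$ for all $i$ at the start of the last sweep.

\emph{Step 3: propagation of the leading terms.} Let $K=\exp(C_b^R)$. Choose $\beta>0$ with $\beta\le\min\{1,q-1\}$, and also $\beta\le2-q$ if $q<2$. We claim that there is $C_1$ such that, for large $k$ and after $t\le R$ steps of \eqref{eq:formal}, every coordinate whose coefficient is defined satisfies
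\begin{equation}\label{eq:leading}
x_i=\sgn(x_o^k)\,z_i\,\varepsilon^{q^{h_i}}(1+\theta_i),\qquad|\theta_i|\le\bar\theta_t:=(C_1K^3)^t\varepsilon^\beta .
\end{equation}
Note that $\log K=k^{O(1)}$, so $\bar\theta_R\to0$ as $k\to\infty$ by \eqref{eq:fast}.

The claim is trivial for $t=0$. Suppose that it holds after $t-1$ steps, and let $h$ be the lowest level in $N(i_t)$. In \eqref{eq:expand}, the terms with $j\in J_t$ add up to
\[
\sgn(x_o^k)\,\varepsilon^{q^h}\bigl(y_t+O(K\bar\theta_{t-1})\bigr).
\]
The other linear terms have level at least $h+1$, so they are $O(K\varepsilon^{q^h+\beta})$. The squares of coordinates of level at least $h$ are $O(K^2\varepsilon^{q^h+\beta})$. The only other possible term is $x_{i_t}^2$, when $\eta=0$, $f$ is not quadratic, and $i_t$ has level $h-1\ge0$. It obeys the same bound, because $2q^{h-1}-q^h\ge2-q\ge\beta$.

Since $|y_t|\ge1/K$, we conclude that
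\[
Y=\sgn(x_o^k)\,y_t\,\varepsilon^{q^h}\bigl(1+O(K^3\bar\theta_{t-1})\bigr).
\]
Also $|Y|^{q-1}=O(K\varepsilon^\beta)$, because $|y_t|^{q-1}\le\max\{1,|s(y_t)|\}\le K$. The implied constants do not depend on $t$, $k$ or $C_1$. Step 1 now gives \eqref{eq:leading} at step $t$ if $C_1$ is large enough.

\emph{Step 4: conclusion.} Put $\omega_i^k=q^{-h_i^k}\log(1/|x_i^k|)$. Take logarithms in \eqref{eq:leading}, and use $|\log|z_i||\le k^{O(1)}$ and \eqref{eq:fast}. We obtain
\[
\omega_i^{k'}=\omega_o^k\bigl(1+O(k^{-2})\bigr)
\]
for every $i$ and every $k'$ from the end of the reset at $k$ to the end of the next reset. This includes the root of the next reset at its starting time. The product of the factors $1+O(k^{-2})$ over all sufficiently late resets converges to a positive number. This proves \eqref{eq:digits}, and the order follows from \eqref{eq:gamma}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

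Under metric $q$-subregularity of the subdifferential, SBCPNM with independent samples converges superlinearly almost surely, although its moments converge only linearly. Its worst-case order is $q^{1/\E T}$. For sparse problems, the number of epochs needed to multiply the correct digits by $q$ is asymptotic to the logarithm of the spectral radius of the coupling graph. Accurate Hessian blocks change this number only in lower-order terms, while cyclic or greedy selection reduces it to at most one.

Three questions remain. We do not know whether $\gamma\ge H(\rho)$ holds for accurate models on all nonbipartite graphs. Theorem~\ref{th:generic} leaves irrational $q$ open. Finally, for $q>2$, Newton steps on a nonquadratic $f$ need not satisfy \eqref{eq:accurate}; their worst-case order lies between those of the two models, and we have not determined it.

\appendix
\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}

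Write $q=u/w$ with coprime integers $u>w\ge1$. Fix a root and the first $r$ vertices of the sequence, and let $\zeta_t$ be the coefficient assigned at step $t$. The sets $J_t$ do not depend on $b$. So $y_t$ is a polynomial with integer coefficients in $b,\zeta_1,\dots,\zeta_{t-1}$. The values produced by \eqref{eq:formal} solve the triangular system
\begin{equation}\label{eq:system}
\zeta_t^{2w}=y_t^{2u},\qquad1\le t<r .
\end{equation}
For each complex $b$ this system has $(2w)^{r-1}$ complex solutions, counted with multiplicity. Let $F(b)$ be the product of $y_r$ over all of them. Eliminating $\zeta_{r-1},\dots,\zeta_1$ in turn by resultants shows that $F$ is a polynomial with integer coefficients.

\emph{The polynomial $F$ is nonzero.} Choose real numbers $\alpha_e$, $e\in E$, that are linearly independent over $\mathbb Q$, and set $\alpha_e=0$ for loops $e=\{i,i\}$. Put $b_e=\lambda^{\alpha_e}$ and let $\lambda\to\infty$. We show by induction that, for every solution of \eqref{eq:system}, a coefficient of level $h$ has modulus
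\[
(1+o(1))\,\lambda^{q\alpha_{e_1}+\dots+q^h\alpha_{e_h}}
\]
for some edges or loops $e_1,\dots,e_h$. This holds for $z_o=1$.

At step $t$, with $i=i_t$, the term indexed by $j\in J_t$ has an exponent of the form $\alpha_{\{i,j\}}+\sum_{l=1}^hq^l\alpha_{e_l}$. Take two different indices $j,j'\in J_t$, named so that $j\ne i$. In the difference of their exponents, the coefficient of $\alpha_{\{i,j\}}$ is $1+\sum_{l=1}^h\epsilon_lq^l$ with $\epsilon_l\in\{-1,0,1\}$. This is nonzero, since otherwise $u$ would divide $w^h$. So the exponents are distinct and one term dominates $y_t$. Since $|\zeta_t|=|y_t|^q$, the induction is complete. In particular, for large $\lambda$ we have $y_r\ne0$ at every solution, and so $F\ne0$.

\emph{Size and degree.} Let $R\ge1$ and $\|b\|_\infty\le R$. By induction, every solution satisfies $|y_t|,\,|y_t|^q\le(mR)^{(2q)^t}$ for $t\le r$. This proves the upper bounds of the lemma. With $D=(4u)^r$, it also gives $|F(b)|\le(mR)^D$ for all complex $b$ with $\|b\|_\infty\le R$. As $R$ is arbitrary, $\deg F\le D$. Bounding all factors of $F$ but one, we see that the value $y_r$ produced by \eqref{eq:formal} satisfies
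\begin{equation}\label{eq:norm}
|y_r|\ge|F(b)|\,(mR)^{-D}.
\end{equation}

\emph{Small values of $F$ are rare.} For any nonzero integer polynomial $F$ of degree at most $D$ in $d$ variables, and any $\delta\in(0,1)$,
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{b\in[-R,R]^d:|F(b)|<\delta^D\}\le2dD\delta(2R)^{d-1}.
\end{equation}
To see this, factor $F$ as a polynomial of degree $D'$ in its last variable. Its leading coefficient is a nonzero integer polynomial of degree at most $D-D'$ in the other variables. Where that coefficient is nonzero, all $D'$ linear factors have modulus at least $\delta$, except for a set of values of the last variable of measure at most $2D\delta$. Induction on $d$ proves \eqref{eq:sublevel}, because a nonzero integer has modulus at least one.

Take $d=|E|$ and $\delta=(8mu)^{-r}$. There are at most $m^{r+1}$ choices of the root and the first $r$ vertices. So the exceptional sets for a given $r$ have total volume $O(2^{-r})$. By the Borel--Cantelli lemma, almost every $b\in[-R,R]^E$ satisfies $|F(b)|\ge\delta^D$ for all but finitely many choices. Almost every $b$ also satisfies $F(b)\ne0$ for all choices. By \eqref{eq:norm}, the lower bounds of the lemma then hold for a suitable $C_b$. Letting $R$ run through the positive integers completes the proof. \qed

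\end{document}
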